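# Convex Low-Rank Demixing Whitens Only Halfway: Limits of Dictionary-Based Robust PCA for Target Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dictionary-based robust PCA (D-RPCA) locates targets by splitting an image into a low-rank part and a part that is sparse in a known dictionary $D$. We ask which detector it computes when the background is Gaussian with a full-rank covariance $C$. The optimal filter weights the data by $C^{-1}$. We show that, with many pixels, D-RPCA weights them by $(C+DWD^\top)^{-1/2}$ for some $W\succeq0$. For every thin dictionary and every tuning, the error of this filter is at least that of the weight $C^{-1/2}$ and at most that of the pseudo-inverse. Both bounds are sharp. For one signature, we prove a finite-sample barrier at the same level for all convex, orthogonally invariant penalties on the background. If the signature makes an angle $\theta$ with a low-rank background observed in noise of level $\nu$, these programs need targets of amplitude of order $\min(1,\nu/\theta^2)$, although $\nu/\theta$ suffices. Whitening the data before demixing removes the loss.

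**Index Terms**—Robust PCA, target localization, matched filter, nuclear norm, whitening, hyperspectral imaging.

## I. Introduction

Low-rank models suit hyperspectral images because a scene contains few materials. Rambhatla, Li, Ren and Haupt [1] use this structure to locate targets with known signatures. An image with $n$ bands and $m$ pixels is written as
$$M=B+DS\in\mathbb R^{n\times m},\tag{1}$$
where $B$ is the background, $D\in\mathbb R^{n\times d}$ holds the signatures, and $S$ holds their abundances. They solve
$$\min_{L,\hat S}\ \|L\|_*+\lambda\sum_{j=1}^m\|\hat s_j\|_\diamond\quad\text{s.t.}\quad M=L+D\hat S,\tag{D-RPCA}$$
where $\|\cdot\|_\diamond$ is the $\ell_1$ norm (entry-wise case) or the $\ell_2$ norm (column-wise case). Pixels with large $\hat s_j$ are declared targets. Their guarantees assume that $B$ has exactly low rank and is incoherent with the target component.

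A measured background has full rank and is often strongly correlated with the signatures. Exact recovery is then impossible. The natural benchmark is the matched filter, which adapts to the background covariance $C$ through the weight $C^{-1}$. D-RPCA also adapts to the background, implicitly, through the nuclear norm. *How much of the optimal adaptation does it achieve, and would another convex penalty achieve more?*

### A. Background

D-RPCA descends from robust PCA [2], [3], outlier pursuit [4] and the compressed model of [5]. A version with a quadratic noise term was proposed for target detection in [6]. Error bounds for noisy decompositions appear in [7]–[9], and minimax lower bounds in [8]. These results concern rates over classes of matrices. To our knowledge, no earlier result determines the efficiency of D-RPCA on a given background relative to the classical detectors surveyed in [10].

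The weight $(LL^\top)^{-1/2}$ is familiar from reweighted least squares algorithms for the nuclear norm [11], [12]. That fact alone does not answer our question, because $L$ is the output of the program. It depends nonlinearly on the data and on $\lambda$, and it can be singular.

The plain nuclear norm is known to be inferior to its reweighted version in total least squares [13]. Barriers for whole classes of convex penalties are known in high-dimensional regression [14], [15]. The barrier found here has a different source and is present in dimension two.

Our proofs use the linearization of a nonlinear function of Gaussian data, as in [16], [17], and a trace concavity theorem of Hiai [18].

### B. Our Contributions

**The detector behind D-RPCA:** We identify the form of every limiting filter and give sharp two-sided bounds on its error, for both sparsity models (Theorem 2). For one signature and rare targets we determine the whole regularization path (Corollary 3).

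**A barrier for convex programs:** For one signature, no convex orthogonally invariant penalty beats the weight $C^{-1/2}$, up to an explicit sampling term. This holds even if the penalties are chosen with knowledge of the truth (Theorem 4). For several signatures, a broad class of penalties incurs at least half of the same loss, measured in decibels (Theorem 5).

**Correlated signatures:** The loss is unbounded. There are scenes in which all the programs of Theorem 4 are close to guessing, while D-RPCA on whitened data is almost perfect (Theorem 6 and Corollary 11).

Section II sets up the model, and Sections III and IV state and prove the results. Section V applies them to target localization, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. The Dictionary and the Background

We assume that $D$ has rank $d<n$ and that $m\ge n$. We allow $\|\cdot\|_\diamond$ to be any norm on $\mathbb R^d$, so after a change of coordinates for $S$ we may assume $D^\top D=I$. Complete $D$ to an orthogonal matrix $[D\ D_\perp]$. The subscripts $11,12,21,22$ denote blocks in this basis.

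The columns of $M,B,S$ are $x_j,b_j,s_j$, and $b_j^\perp=D_\perp^\top b_j$. Angle brackets $\langle\cdot\rangle$ denote an average over pixels.

**Definition D.1.** Fix $n,d$ and $C\succ0$. Let $b=\tau C^{1/2}z$, where $z\sim\mathcal N(0,I)$ is independent of $(s,\tau)$, $\tau>0$, $\mathbb E\tau^2=1$ and $\mathbb E\|s\|^2<\infty$. A sequence of images follows the *compound-Gaussian model* if, as $m\to\infty$, the empirical law of $(b_j,s_j)$ converges weakly, and with its second moments, to the law of $(b,s)$.

This holds almost surely for independent copies of $(b,s)$. The Gaussian case is $\tau=1$. The case $s=0$ describes *rare targets*, meaning $\|S\|_F^2=o(m)$.

### B. Filters

**Definition D.2.** A *filter* is a matrix $F\in\mathbb R^{n\times d}$ with $F^\top D=I$. Its output $F^\top x_j=s_j+F^\top b_j$ has *error covariance* $R(F)=F^\top CF$. For $X\succ0$, put
$$\mathsf F(X)=X^{-1}D(D^\top X^{-1}D)^{-1}=D-D_\perp X_{22}^{-1}X_{21}.$$

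Let $F_p=\mathsf F(C^p)$ and $R_p=R(F_p)$. Then
$$R_0=D^\top CD,\qquad R_{1/2}=(D^\top C^{-1/2}D)^{-2},\qquad R_1=(D^\top C^{-1}D)^{-1}.$$
The filter $F_0=D$ applies the pseudo-inverse of the dictionary. We call $F_{1/2}$ the *half-whitened* filter. The matched filter $F_1$ is optimal, since
$$R(F)=R_1+(F-F_1)^\top C(F-F_1).$$
Moreover, $F_{1/2}=F_1$ only if the range of $D$ is invariant under $C$.

For $d=1$ we write $f$ for a filter and use its *deflection* $\Delta(f)=R(f)^{-1/2}$. In a Gaussian background, the deflection and the target amplitude determine the receiver operating characteristic. We put $\Delta_p=\Delta(F_p)$.

### C. The Effective Filter

Fix $c\in(0,1]$. Let $\mathcal A_c$ be the set of convex functions $\psi$ on $[0,\infty)$ with $c\min(t,t^2)\le\psi(t)\le(t+t^2)/c$. For $\psi\in\mathcal A_c$ and $\ell>0$, consider
$$\min_{L,\hat S}\ \sum_{i=1}^n\psi\big(\sigma_i(L)/\sqrt m\big)+\ell\,\langle\|\hat s\|_\diamond\rangle\quad\text{s.t.}\quad M=L+D\hat S.\tag{2}$$
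D-RPCA is the case $\psi(t)=t$, $\ell=\lambda\sqrt m$. The programs with a quadratic noise term that are solved numerically in [1], [6] reduce to (2) with a Huber function $\psi$.

We use the following result of Lewis [19]. Let $\Phi:\mathbb R^{n\times m}\to\mathbb R$ be convex and *orthogonally invariant*, that is, unchanged by left and right multiplication by orthogonal matrices. If $\Gamma\in\partial\Phi(L)$, then $L$ and $\Gamma$ have a simultaneous singular value decomposition in which **both lists of singular values are nonincreasing**. The list for $\Gamma$ is a subgradient, at the list for $L$, of the restriction of $\Phi$ to diagonal matrices.

At a minimizer of (2), we therefore have
$$L=\sqrt m\,U\,\mathrm{diag}(\sigma)V^\top,\quad \Gamma=\sqrt m\,U\,\mathrm{diag}(a)V^\top,\quad g_j:=D^\top\Gamma_{:,j}\in\ell\,\partial\|\hat s_j\|_\diamond,\tag{3}$$
where $U$ is $n\times n$ and $a_i\ge0$ is a subgradient of $\psi(|\cdot|)$ at $\sigma_i$. In particular, $a_i>0$ when $\sigma_i>0$.

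Put $\Sigma=U\,\mathrm{diag}(\sigma_i/a_i)U^\top$, reading the ratio as $0$ when $\sigma_i=0$. For D-RPCA, $\Sigma=(LL^\top/m)^{1/2}$. Let $\mathcal K$ be the unit ball of the norm dual to $\|\cdot\|_\diamond$.

**Lemma 1.** *If $B$ has rank $n$, then $\Sigma_{22}\succ0$. Define*
$$F=D-D_\perp\Sigma_{22}^{-1}\Sigma_{21},\qquad K=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21},\qquad y_j=F^\top x_j.$$
*Then $\hat s_j=y_j-Kg_j$, and $g_j$ attains the maximum in*
$$e_{K,\ell}(y_j):=\max_{g\in\ell\mathcal K}\big(g^\top y_j-\tfrac12g^\top Kg\big).\tag{4}$$
*Moreover, $\hat s_j=h(y_j)$ for a map $h$ common to all pixels.*

We call $F$ the *effective filter*. The program applies it to each pixel and then shrinks the output. For $d=1$, the map $h$ is soft thresholding.

## III. Main Results

### A. The Filter Computed by D-RPCA

**Theorem 2.** *Assume D.1. Take any parameters $\lambda_m>0$, possibly depending on the data, and any minimizers of D-RPCA. The effective filters are bounded, and each limit point $F$ is either $F_0$ or*
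$$F=\mathsf F\big((C+DWD^\top)^{1/2}\big)\quad\text{for some }W\succeq0.\tag{5}$$
*Every limit point satisfies*
$$\operatorname{tr}R_{1/2}\ \le\ \operatorname{tr}R(F)\ \le\ \operatorname{tr}R_0.\tag{6}$$
*If $\lambda_m\sqrt m\to0$, the filters converge to $F_0$. If $\lambda_m\sqrt m\to\infty$, they converge to (5) with $W=\mathbb E ss^\top$, which is $F_{1/2}$ for rare targets.*

The experiments in [1] favor D-RPCA over methods that first apply the pseudo-inverse. The upper bound in (6) proves such a comparison at the level of filters. The lower bound shows that no tuning improves on half whitening.

For $X\succ0$, define
$$\Psi(X)=\operatorname{tr}\big[(D^\top X^{-1/2}D)^{-2}\big],$$
so that $\Psi(C)=\operatorname{tr}R_{1/2}$. Let $\xi$ denote a standard normal variable.

**Corollary 3.** *Assume D.1 with $d=1$, $\tau=1$, $s=0$ and $\|\cdot\|_\diamond=|\cdot|$. Fix $\ell=\lambda\sqrt m$, and define $t$ and $\rho$ as follows.*

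- *If $\ell>1$, let $t>0$ solve $\ell^2\,\mathbb E\min(\xi^2/t^2,1)=1$, and put $\rho=\ell\,\mathbb P(|\xi|\le t)/t$.*
- *If $\ell\le1$, put $t=0$ and $\rho=\ell\sqrt{2/\pi}$.*

*The effective filter converges to (5), where $W$ is the unique positive root of*
$$W=(1-\rho^2)\,\Psi(C+WDD^\top).$$
*The fraction of pixels with $\hat s_j\neq0$ converges to $\mathbb P(|\xi|>t)$.*

Thus the false alarm rate of the support of $\hat S$ depends only on $\lambda\sqrt m$. It can be set without knowing $C$.

### B. A Barrier for Convex Programs

Let $d=1$, and write $S=s^\top$ with $s\in\mathbb R^m$. We call
$$\min_{\hat s\in\mathbb R^m}\ \Phi(M-D\hat s^\top)+\Omega(\hat s)\tag{7}$$
an *invariant convex program* if:

- $\Phi$ is finite, convex and orthogonally invariant;
- $\Omega:\mathbb R^m\to(-\infty,\infty]$ is proper, convex and permutation invariant, and has a unique minimizer.

This allows all unitarily invariant norms for $\Phi$, and the lasso, ridge and sorted $\ell_1$ penalties for $\Omega$, with or without nonnegativity constraints. A Frobenius noise penalty or noise constraint can be absorbed into $\Phi$ by partial minimization.

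**Theorem 4.** *There is an absolute constant $c_0$ with the following property. Let $d=1$, fix any $s\in\mathbb R^m$ and $C\succ0$, and let the columns of $B$ be independent $\mathcal N(0,C)$ vectors. With probability at least $1-m^{-n}$, the following holds simultaneously for all invariant convex programs and all their minimizers. There is a filter $f$ such that $\hat s_j$ is a nondecreasing function of $f^\top x_j$, and*
$$\Delta(f)\ \le\ \Delta_{1/2}+c_0\sqrt{\frac{n\log m}{m}}\;\Delta_1.\tag{8}$$

Since the statement is simultaneous, $\Phi$ and $\Omega$ may depend on $M$, $C$ and $s$.

The leading term is sharp. Write $M=XO$ with $X=(MM^\top)^{1/2}$. Take the nuclear norm and $\Omega(\hat s)=\|\hat s\|^2/(2t)$, where $0<t<\sigma_n(M)$. Then $\hat s=tO^\top D$ is optimal, because the nuclear norm has gradient $O$ at $(X-tDD^\top)O$. This solution is a positive multiple of the output of $\mathsf F(X)$, which converges to $F_{1/2}$ for rare targets.

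For several signatures we prove a weaker barrier.

**Theorem 5.** *Assume D.1. For any $\psi_m\in\mathcal A_c$ and $\ell_m>0$, the effective filters of (2) are bounded, and each limit point satisfies*
$$\frac{\det R(F)}{\det R_1}\ \ge\ \left(\frac{\det R_{1/2}}{\det R_1}\right)^{1/2}.$$

### C. Removing the Loss

The model (1) is preserved by premultiplication, but the programs are not.

**Theorem 6.** *Assume D.1, and run D-RPCA on $(T_mM,T_mD)$, where $T_m=(MM^\top/m)^{-1/2}$. For any $\lambda_m>0$, the effective filter, expressed in the original coordinates, converges to $F_1$.*

## IV. Proof of Main Results

### A. Proof of Theorem 2 and Corollary 3

We first pass to the limit in (3). Limits are denoted by the same letters as the sequences.

**Lemma 7.** *Assume D.1, and let $\psi_m\in\mathcal A_c$ and $\ell_m>0$. The norm $\|\cdot\|_\diamond$ may depend on $m$ if it converges to a norm. Every subsequence has a further subsequence with the following properties.*

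*(a) The matrices $\Sigma,K,F$ converge, the limit of $\Sigma_{22}$ is positive definite, and $\ell_m\to\ell\in[0,\infty]$.*

*(b) The empirical law of $(b_j,s_j,g_j)$ converges, with its second moments, to that of $(b,s,g)$, where $g=\nabla e_{K,\ell}(y)$ and $y=s+F^\top b$. If $\ell=\infty$, then $K\succ0$ and $g=K^{-1}y$. If $\ell=0$, the statement is to be read with $g_j/\ell_m$ for $g_j$ and $e_{0,1}$ for $e_{K,\ell}$.*

*(c) There is a symmetric $J\succ0$ such that*
$$\mathbb E\,gb^\top=JF^\top C,\qquad JR(F)J\preceq G:=\mathbb E\,gg^\top.$$

Work along such a subsequence. Write $R=R(F)$ and $P=F^\top CD_\perp$. For the nuclear norm, (3) gives
$$\Gamma L^\top/m=\Sigma,\qquad LL^\top/m=\Sigma^2,\qquad\Gamma\Gamma^\top/m\preceq I.$$
The last relation is an equality if $K\succ0$, since $L$ then has rank $n$. Also $D_\perp^\top L=D_\perp^\top B$, so $\Sigma_{12}=\langle g\,b^{\perp\top}\rangle$.

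If $\ell=0$, then $\Sigma_{12}\to0$ and $F=F_0$. In this case (6) follows from $(D^\top C^{-1/2}D)^{-1}\preceq D^\top C^{1/2}D$ and $(D^\top C^{1/2}D)^2\preceq R_0$.

If $\ell>0$, the limits satisfy
$$\Sigma_{12}=JP,\qquad \Sigma_{21}\Sigma_{12}+\Sigma_{22}^2=C_{22},\qquad JRJ\preceq I.\tag{9}$$

**Form of the filter:** Define
$$X=\Sigma+D(J^{-1}-K)D^\top,\qquad W=J^{-2}-R\succeq0.$$
The matrix $X$ has the same $12$ and $22$ blocks as $\Sigma$, and its Schur complement is $J^{-1}$. Hence $X\succ0$, $\mathsf F(X)=F$, $XF=DJ^{-1}$ and $D^\top X^{-1}D=J$. By (9),
$$F^\top X^2F=R+W,\qquad F^\top X^2D_\perp=J^{-1}\Sigma_{12}=P,\qquad D_\perp^\top X^2D_\perp=C_{22}.$$
The matrix $C+DWD^\top$ satisfies the same three identities. Since $[F\ D_\perp]$ is invertible, $X^2=C+DWD^\top$. This proves (5).

**Lower bound:** Hiai's theorem states that $\Psi$ is concave on positive definite matrices [18, Theorem 1.1(1), with exponents $p=-1/2$, $q=0$, $s=-2$]. It is also homogeneous of degree one, and hence superadditive. Since $\Psi(DWD^\top+\delta I)=\operatorname{tr}W+d\delta$, letting $\delta\downarrow0$ gives
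$$\operatorname{tr}R+\operatorname{tr}W=\operatorname{tr}J^{-2}=\Psi(C+DWD^\top)\ge\Psi(C)+\operatorname{tr}W.$$

**Upper bound:** Put $A=\Sigma_{12}\Sigma_{22}^{-1}=JP\Sigma_{22}^{-1}$, so that $D=F+D_\perp A^\top$. Then
$$\operatorname{tr}R_0=\operatorname{tr}R+2\operatorname{tr}(JP\Sigma_{22}^{-1}P^\top)+\operatorname{tr}(AC_{22}A^\top)\ge\operatorname{tr}R.$$

Finally, if $\ell=\infty$, then $J=K^{-1}$ and $I=G=K^{-1}(R+\mathbb Ess^\top)K^{-1}$. Thus $W=\mathbb Ess^\top$, which completes the proof of Theorem 2. ∎

**The regularization path:** In Corollary 3, $y=\sqrt R\,\xi$. There are two cases.

- If $K>0$, put $t=K\ell/\sqrt R$. Then $g=\ell\operatorname{sign}(\xi)\min(|\xi|/t,1)$ and $\mathbb Eg^2=1$. This forces $\ell>1$ and determines $t$.
- If $K=0$, then $g=\ell\operatorname{sign}(\xi)$, and $\mathbb Eg^2\le1$ forces $\ell\le1$.

In both cases $\mathbb Eg\xi=\rho<1$, so $J=\rho/\sqrt R$ and $W=(1-\rho^2)J^{-2}$. This is the stated equation. Its root is unique because $W\mapsto\Psi(C+WDD^\top)$ is concave and positive at $0$, so its ratio to $W$ is strictly decreasing. The last claim holds because $\hat s_j\ne0$ exactly when $|y_j|>K\ell$. ∎

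### B. Proof of Theorem 4

Call $u,v\in\mathbb R^m$ *comonotone* if $(u_i-u_j)(v_i-v_j)\ge0$ for all $i,j$. Write $B=C^{1/2}Z$, where $Z$ is standard Gaussian.

**Lemma 8.** *Let $\varepsilon=c_1\sqrt{n\log m/m}\le1/2$, for a suitable absolute constant $c_1$. With probability at least $1-m^{-n}$, we have $\|ZZ^\top/m-I\|\le\varepsilon$ and the following. For every $w\neq0$ and every unit vector $g$ comonotone with $s+Z^\top w$, the projection of $g$ onto the row space of $Z$ lies within $\varepsilon$ of the line spanned by $Z^\top w$.*

For $A\in\mathbb R^{n\times m}$, a unit vector $q\in\mathbb R^m$ and $\omega>0$, define
$$r_\omega(A,q)=\frac{q^\top(A^\top A+\omega^2I)^{-1}q}{D^\top(AA^\top+\omega^2I)^{-1}D}.$$

**Lemma 9.** *The ratio $r_\omega(A+tDq^\top,q)$ does not depend on $t\in\mathbb R$.*

Convexity of $\Phi$ will bound this ratio at the fitted background. The two lemmas carry that bound to the true background.

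**Constructing the filter:** Let $L=M-D\hat s^\top$. Optimality gives $\Gamma\in\partial\Phi(L)$ with $g:=\Gamma^\top D\in\partial\Omega(\hat s)$. If $g=0$, then $\hat s$ is the unique minimizer of $\Omega$. It is then constant, and we take $f=F_{1/2}$.

Otherwise, apply the subgradient inequality for $\Omega$ to a transposition of two entries of $\hat s$. It shows that $g$ and $\hat s$ are comonotone. Rescale $\Gamma$ so that $\|g\|=1$. By Lewis's result,
$$L=\sum_{i=1}^n\sigma_iu_iv_i^\top,\qquad g=\sum_{i=1}^na_i\delta_iv_i,\qquad \delta_i=u_i^\top D,$$
with $\sigma$ and $a$ nonnegative and nonincreasing.

If some $i$ has $\sigma_i=0\ne\delta_i$, put $f=u_i/\delta_i$ and $K=0$. If not, put
$$f=K\sum_{\sigma_i>0}\frac{a_i\delta_i}{\sigma_i}u_i,\qquad K^{-1}=\sum_{\sigma_i>0}\frac{a_i\delta_i^2}{\sigma_i}>0.$$
In both cases $f^\top D=1$ and $L^\top f=Kg$. With $\eta=B^\top f$, we obtain
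$$y:=M^\top f=\hat s+Kg=s+\eta.\tag{10}$$
Hence $g$ and $y$ are comonotone. Also $\hat s_i>\hat s_j$ implies $y_i>y_j$, so $\hat s_j$ is a nondecreasing function of $y_j$.

If $\varepsilon>1/2$, then (8) follows from $\Delta(f)\le\Delta_1$. From now on we work on the event of Lemma 8.

**Using convexity:** The weights $\delta_i^2$ sum to one. The sequences $a_i^2$ and $(\sigma_i^2+\omega^2)^{-1}$ are oppositely ordered. Chebyshev's sum inequality gives
$$r_\omega(L,g)=\frac{\sum_i\delta_i^2a_i^2/(\sigma_i^2+\omega^2)}{\sum_i\delta_i^2/(\sigma_i^2+\omega^2)}\le\sum_i\delta_i^2a_i^2=1.$$
By (10), $L_0:=L-KDg^\top=B-D\eta^\top$. Lemma 9 therefore gives $r_\omega(L_0,g)\le1$.

**Passing to the true background:** Put $q=\eta/\|\eta\|$ and
$$\hat\Delta_{1/2}=D^\top(BB^\top)^{-1/2}D,\qquad k=B^\top(BB^\top)^{-1}D,\qquad\hat\Delta_1=\|k\|.$$
Then $q^\top k=1/\|\eta\|$ and $L_0k=0$.

The symmetric contraction $T=\omega(L_0^\top L_0+\omega^2I)^{-1/2}$ fixes every vector in $\ker L_0$. This kernel contains $k$ and $\ker B$. Thus $T$ preserves the row space of $B$, and
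$$\|Tq\|\ge\frac{k^\top Tq}{\|k\|}=\frac1{\|\eta\|\hat\Delta_1}.$$
By Lemma 8 with $w=C^{1/2}f$, there is an orthogonal decomposition $g=\gamma q+o+u$ with $o\in\ker B$ and $\|u\|\le\varepsilon$. Therefore
$$\|Tg\|\ge\big(\gamma^2\|Tq\|^2+\|o\|^2\big)^{1/2}-\varepsilon\ge\sqrt{1-\varepsilon^2}\,\|Tq\|-\varepsilon\ge\|Tq\|-2\varepsilon\ge\kappa\|Tq\|,$$
where $\kappa=1-2\varepsilon\|\eta\|\hat\Delta_1$.

Suppose $\kappa>0$. The numerator of $r_\omega(L_0,\cdot)$ is $\|T\cdot\|^2/\omega^2$, so $r_\omega(L_0,q)\le\kappa^{-2}$. Since $B=L_0+\|\eta\|Dq^\top$, a second use of Lemma 9 gives
$$r_\omega(B,q)\le\kappa^{-2}\qquad\text{for all }\omega>0.\tag{11}$$

**Integrating:** Let $B=\sum_i\beta_i\tilde u_i\tilde v_i^\top$ be a singular value decomposition. The vector $q$ lies in the span of the $\tilde v_i$. Clear the denominator in (11) and use $\int_0^\infty(\beta^2+\omega^2)^{-1}d\omega=\pi/(2\beta)$. This gives
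$$\sum_i(\tilde v_i^\top q)^2/\beta_i\le\kappa^{-2}\hat\Delta_{1/2}.$$
By the Cauchy–Schwarz inequality,
$$\frac1{\|\eta\|}=q^\top k=\sum_i\frac{(\tilde v_i^\top q)(\tilde u_i^\top D)}{\beta_i}\le\kappa^{-1}\hat\Delta_{1/2}.$$
Equivalently,
$$1/\|\eta\|\le\hat\Delta_{1/2}+2\varepsilon\hat\Delta_1.$$
This inequality is immediate when $\kappa\le0$.

Finally, $(1-\varepsilon)mC\preceq BB^\top\preceq(1+\varepsilon)mC$. Operator monotonicity of the square root gives
$$\Delta(f)\le\sqrt{\tfrac{1+\varepsilon}{1-\varepsilon}}\,\big(\Delta_{1/2}+2\varepsilon\Delta_1\big).$$
Since $\Delta_{1/2}\le\Delta_1$, this proves (8). ∎

### C. Proof of Theorem 5

**Lemma 10.** *In the setting of Lemma 1,*
$$\det\Big(\langle gg^\top\rangle-\langle gb^{\perp\top}\rangle\langle b^\perp b^{\perp\top}\rangle^{-1}\langle b^\perp g^\top\rangle\Big)\,\det(F^\top F)\le\det\langle gg^\top\rangle.$$

This inequality is unchanged by rescaling $g$. Pass to the limit by Lemma 7, with $R$ and $P$ as before, and put $Y=PC_{22}^{-1/2}$. We obtain
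$$\det(I-Y^\top JG^{-1}JY)\,\det(F^\top F)\le1.$$
Now $JG^{-1}J\preceq R^{-1}$. Also $R-YY^\top=R_1\succ0$, since both sides equal the Schur complement of $C_{22}$ in $C$. Hence
$$\frac1{\det(F^\top F)}\ge\det(I-Y^\top R^{-1}Y)=\frac{\det R_1}{\det R}.\tag{12}$$
The optimality of the matched filter, applied with covariance $C^{1/2}$, gives $R_{1/2}^{1/2}\preceq F^\top C^{1/2}F$. By the Cauchy–Binet formula, the Cauchy–Schwarz inequality and (12),
$$\det R_{1/2}\le\det(F^\top C^{1/2}F)^2\le\det(F^\top F)\det R\le\frac{(\det R)^2}{\det R_1}.\qquad∎$$

### D. Proof of Theorem 6

Since $\mathbb Ebs^\top=0$, we have $T_m\to T=(C+D\,\mathbb E[ss^\top]D^\top)^{-1/2}$. Write $T_mD=D_m'A_m$, where $A_m=(D^\top T_m^2D)^{1/2}\to A$. The matrices $D_m'$ have orthonormal columns and converge to some $D'$. Choose orthogonal $O_m\to I$ with $O_mD_m'=D'$.

The rotated data $O_mT_mM$ follow D.1 with dictionary $D'$, abundances $A_ms_j$ and covariance $C'=TCT$. The penalty becomes $\|A_m^{-1}\cdot\|_\diamond$, which converges to a norm. Thus the proof of Theorem 2 applies.

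The matrix $C'=I-TD\,\mathbb E[ss^\top]D^\top T$ leaves the range of $D'$ invariant. Every filter in Theorem 2 therefore equals $D'$. In the original coordinates this is $TD'A^{-1}=\mathsf F(T^{-2})$. Since $T^{-2}$ and $C$ have the same $21$ and $22$ blocks, $\mathsf F(T^{-2})=F_1$. ∎

## V. Target Localization with Correlated Signatures

Declare pixel $j$ a target when $|\hat s_j|$ exceeds a threshold. Let TPR and FPR be the fractions of target and non-target pixels so declared.

**Corollary 11.** *Let $d=1$. Let the pixels be i.i.d., with $b_j\sim\mathcal N(0,C)$ independent of $s_j\in\{0,\alpha\}$, where $\alpha>0$ and both values have positive probability. Almost surely, as $m\to\infty$:*

*(i) For any invariant convex programs and any thresholds,*
$$\limsup\,(\mathrm{TPR}-\mathrm{FPR})\le\alpha\Delta_{1/2}/\sqrt{2\pi}.$$

*(ii) For whitened D-RPCA with $\lambda_m\sqrt m\to0$ and threshold $\alpha/2$,*
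$$\liminf\,(\mathrm{TPR}-\mathrm{FPR})\ge1-3\,\mathbb P(\xi>\alpha\Delta_1/2).$$

*Proof.* Since $n\ge2$, the Borel–Cantelli lemma shows that the conclusion of Theorem 4 holds for all large $m$. The undeclared pixels are those for which $f^\top x_j$ lies in some interval. Apply the Glivenko–Cantelli theorem for half-spaces to each class of pixels. Up to $o(1)$, it bounds $\mathrm{TPR}-\mathrm{FPR}$ by the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(\alpha\Delta(f),1)$. This distance is at most $\alpha\Delta(f)/\sqrt{2\pi}$, which proves (i).

In (ii), $\max_j|\hat s_j-y_j|=O(\lambda_m\sqrt m)\to0$ by Lemmas 1 and 7. The filter converges to $F_1$ by Theorem 6. Hence FPR tends to $2\mathbb P(\xi>\alpha\Delta_1/2)$, and the limiting miss rate is at most $\mathbb P(\xi>\alpha\Delta_1/2)$. ∎

Now consider a low-rank background in white noise,
$$C=P_{\mathcal U}+\nu^2I,\qquad 0<\nu\le1,$$
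where $P_{\mathcal U}$ projects onto a subspace $\mathcal U$. Let $\theta$ be the angle between $D$ and $\mathcal U$. Then $\cos^2\theta$ is the incoherence parameter $\gamma_{\mathbf U}$ of [1], and
$$\Delta_{1/2}=\frac{\cos^2\theta}{\sqrt{1+\nu^2}}+\frac{\sin^2\theta}{\nu},\qquad\Delta_1^2=\frac{\cos^2\theta}{1+\nu^2}+\frac{\sin^2\theta}{\nu^2}.$$
Invariant convex programs thus need an amplitude of order $\min(1,\nu/\sin^2\theta)$. After whitening, order $\min(1,\nu/\sin\theta)$ suffices.

For $\nu=0.01$ and $\sin\theta=0.1$, we have $\Delta_{1/2}\approx2$ and $\Delta_1\approx10$, a loss of 14 dB. For $\sin^2\theta=\nu$ and $\alpha=\nu^{1/4}$, the bound in (i) tends to $0$ as $\nu\to0$, while the bound in (ii) tends to $1$.

## VI. Discussion

On a full-rank Gaussian background, D-RPCA is a linear filter followed by shrinkage, and the filter whitens at most halfway. The obstruction is the ordering in Lewis's result. A spectral penalty weights the $i$th principal direction by $a_i/\sigma_i$. The matched filter needs $1/\sigma_i^2$, which requires $a_i$ to decrease as $\sigma_i$ grows. Convexity forces the opposite order.

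The results assume a thin dictionary and a centered Gaussian or compound-Gaussian background. They do not cover penalties that use the spatial layout of the pixels. Apart from Theorem 4, they are limits with $n$ fixed, and we do not claim that Theorem 5 is sharp. The exact barrier for several signatures under general penalties remains open, as does the regime in which $n$ is proportional to $m$.

## References

[1] S. Rambhatla, X. Li, J. Ren and J. Haupt, "A dictionary-based generalization of robust PCA with applications to target localization in hyperspectral imaging," arXiv:1902.08304.

[2] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.

[3] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, 2011.

[4] H. Xu, C. Caramanis and S. Sanghavi, "Robust PCA via outlier pursuit," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

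[5] M. Mardani, G. Mateos and G. B. Giannakis, "Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] A. W. Bitar, L.-F. Cheong and J.-P. Ovarlez, "Sparse and low-rank matrix decomposition for automatic target detection in hyperspectral imagery," arXiv:1711.08970.

[7] Z. Zhou, X. Li, J. Wright, E. J. Candès and Y. Ma, "Stable principal component pursuit," *Proc. IEEE ISIT*, 2010.

[8] A. Agarwal, S. Negahban and M. J. Wainwright, "Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions," *Ann. Statist.*, vol. 40, 2012.

[9] Y. Chen, J. Fan, C. Ma and Y. Yan, "Bridging convex and nonconvex optimization in robust PCA: Noise, outliers and missing data," *Ann. Statist.*, vol. 49, 2021.

[10] D. Manolakis, E. Truslow, M. Pieper, T. Cooley and M. Brueggeman, "Detection algorithms in hyperspectral imaging systems: An overview of practical algorithms," *IEEE Signal Process. Mag.*, vol. 31, 2014.

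[11] M. Fornasier, H. Rauhut and R. Ward, "Low-rank matrix recovery via iteratively reweighted least squares minimization," *SIAM J. Optim.*, vol. 21, 2011.

[12] K. Mohan and M. Fazel, "Iterative reweighted algorithms for matrix rank minimization," *J. Mach. Learn. Res.*, vol. 13, 2012.

[13] D. Malioutov and N. Slavov, "Convex total least squares," arXiv:1406.0189.

[14] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[15] B. Tan, A. Yang and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432.

[16] D. R. Brillinger, "A generalized linear model with 'Gaussian' regressor variables," in *A Festschrift for Erich L. Lehmann*, 1983.

[17] Y. Plan and R. Vershynin, "The generalized Lasso with non-linear observations," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

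[18] F. Hiai, "Concavity of certain matrix trace and norm functions," *Linear Algebra Appl.*, vol. 439, 2013; arXiv:1210.7524.

[19] A. S. Lewis, "The convex analysis of unitarily invariant matrix functions," *J. Convex Anal.*, vol. 2, 1995.

[20] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[21] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

## Appendix: Proofs of Intermediate Results

### A. Proofs for General Thin Dictionaries

*Proof of Lemma 1.* We have $L=\Sigma\Gamma$, and $D_\perp^\top L=D_\perp^\top B$ has full row rank. So $D_\perp^\top\Sigma$ has full row rank. Since $\Sigma\succeq0$, this gives $\Sigma_{22}\succ0$.

Next, $\Sigma F=DK$. Hence $F^\top L=KD^\top\Gamma$, which says that $y_j=\hat s_j+Kg_j$.

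By (3), $g_j\in\ell\mathcal K$, and $\hat s_j=y_j-Kg_j$ lies in the normal cone of $\ell\mathcal K$ at $g_j$. This is the optimality condition for (4). The objective in (4) is strictly concave along every direction outside $\ker K$. Thus all maximizers have the same $Kg$, and $y_j$ determines $\hat s_j$. ∎

*Proof of Lemma 7.* (a) Comparison with $\hat S=0$ shows that $\sum_i\psi_m(\sigma_i)$ is bounded. Hence the $\sigma_i$ are bounded. By convexity, $a_i\le\psi_m(\sigma_i+1)$, so the $a_i$ are bounded too. If $\sigma_i>0$, then $a_i\ge\psi_m(\sigma_i)/\sigma_i$, which gives $\sigma_i/a_i\le\max(\sigma_i,1)/c$. Thus $\Sigma$ and $\langle gg^\top\rangle$ are bounded.

Moreover, $LL^\top/m\preceq a_1\sigma_1\Sigma$, and the $22$ block of the left side converges to $C_{22}\succ0$. So $\Sigma_{22}^{-1}$ is bounded, and (a) follows by compactness.

(b) Write $K_m$ for the matrix at stage $m$. If $\ell=0$, replace $(g_j,K_m,\ell_m)$ by $(g_j/\ell_m,\ell_mK_m,1)$. The new $g_j$ is a maximizer in (4) for the new parameters, so we may assume $\ell>0$.

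Put $e_m=e_{K_m,\ell_m}$. By (4), $g_j\in\partial e_m(y_j)$. If $\ell<\infty$, then $e_m$ converges pointwise to $e=e_{K,\ell}$.

Suppose $\ell=\infty$ and $Kv=0$ for a unit vector $v$. Testing (4) with $\pm tv$ gives
$$\liminf\langle e_m(y)\rangle\ge t\,\mathbb E|v^\top y|\qquad\text{for every }t>0.$$
The expectation is positive because $y$ has a density. But $\langle e_m(y)\rangle\le\langle g^\top y\rangle$ is bounded, a contradiction. So $K\succ0$, and $e_m$ converges pointwise to $e(y)=\frac12y^\top K^{-1}y$.

In all cases $e$ is finite, convex and coercive. It is differentiable at the random point $y$ almost surely. By Skorokhod's representation, we can couple a uniformly random pixel $j=j(m)$ with $(b,s)$ so that $(b_j,s_j)\to(b,s)$ almost surely and in $L^2$.

Subgradients of pointwise convergent finite convex functions, taken at converging points, approach the subdifferential of the limit [20, Theorem 24.5]. Hence $g_j\to\nabla e(y)$ almost surely. The convergence also holds in $L^2$. For $\ell<\infty$ this is because the $g_j$ are bounded. For $\ell=\infty$, it follows from $\frac12g_j^\top K_mg_j\le g_j^\top y_j$, which gives $\|g_j\|=O(\|y_j\|)$.

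(c) Let $\eta=F^\top b$ and $R=R(F)$. Conditionally on $(s,\tau)$, we have $\eta\sim\mathcal N(0,\tau^2R)$ and $\mathbb E[b\mid\eta,s,\tau]=CFR^{-1}\eta$. Gaussian integration by parts gives
$$\mathbb E[g\eta^\top\mid s,\tau]=\tau^2HR,$$
where $H\succeq0$ is the Hessian at $s$ of the convolution of $e$ with $\mathcal N(0,\tau^2R)$.

Suppose $v^\top Hv=0$ for some $v\neq0$. Then the nonnegative measure $\partial_v^2e$ vanishes, because the Gaussian density is positive everywhere. So $e$ is affine along $v$, which contradicts coercivity. Thus $H\succ0$.

Put $J=\mathbb E[\tau^2H]=\mathbb E[g\eta^\top]R^{-1}$, which is finite because $g$ and $\eta$ lie in $L^2$. It is symmetric and positive definite, and $\mathbb Egb^\top=JF^\top C$. Finally,
$$G-JRJ=\mathbb E(g-J\eta)(g-J\eta)^\top\succeq0.\qquad∎$$

*Proof of Lemma 10.* Put $E=U^\top D$, and first suppose that all $\sigma_i>0$. Then $\langle gg^\top\rangle=E^\top\mathrm{diag}(a_i^2)E$. Since $F=\Sigma^{-1}DK$,
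$$F^\top F=KE^\top\mathrm{diag}(a_i^2/\sigma_i^2)EK.$$

The first matrix in the lemma is the second-moment matrix of the residual of $g$ after regression on $b^\perp$. The rows of $KD^\top\Gamma=F^\top L$ differ from those of $D^\top L$ by combinations of rows of $D_\perp^\top L$. So this matrix equals
$$K^{-1}\big(E^\top\mathrm{diag}(\sigma_i^{-2})E\big)^{-1}K^{-1}.$$
The claim thus reduces to
$$\frac{\det\big(E^\top\mathrm{diag}(a_i^2\sigma_i^{-2})E\big)}{\det\big(E^\top\mathrm{diag}(\sigma_i^{-2})E\big)}\le\det\big(E^\top\mathrm{diag}(a_i^2)E\big).$$

For each $v\neq0$, Chebyshev's sum inequality with weights $w_i=(Ev)_i^2$ gives
$$\frac{\sum_iw_ia_i^2\sigma_i^{-2}}{\sum_iw_i\sigma_i^{-2}}\le\frac{\sum_iw_ia_i^2}{\sum_iw_i}.$$
By the Courant–Fischer theorem, the ordered generalized eigenvalues of the left quotient are at most those of the right. Their products are the two sides of the claim.

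In general, replace each zero $\sigma_i$ by $\delta^2$ and each zero $a_i$ by $\delta$. For small $\delta>0$ this preserves both orderings. All matrices in the lemma are functions of $U,\sigma,a$. They converge as $\delta\downarrow0$, because the perturbed $\Sigma$ converges to $\Sigma$ and the two inverted $22$ blocks are positive definite. ∎

### B. Proofs for One Signature

*Proof of Lemma 8.* Write $\zeta=\sqrt{n\log m}$, and let $\Pi_w$ project onto $w^\perp$. All implied constants are absolute. Standard bounds on Gaussian singular values [22] give $\|ZZ^\top/m-I\|\lesssim\zeta/\sqrt m$ and $\|Z\|\lesssim\sqrt m$, with probability at least $1-m^{-n}/2$.

It suffices to prove that, for all admissible $(w,g)$,
$$\|\Pi_wZg\|\lesssim\zeta.\tag{13}$$
Indeed, $Z^\top(ZZ^\top)^{-1}Zg$ is within $\|ZZ^\top/m-I\|$ of $Z^\top Zg/m$. The latter is within $\|Z\|\,\|\Pi_wZg\|/m$ of the line spanned by $Z^\top w$.

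*A finite list of candidates.* In the variables $(a',w')\in\mathbb R^{1+n}$, consider the equations
$$a'=0,\qquad w_i'=k/m\quad(k\in\mathbb Z,\ |k|\le m),\qquad a'(s_i-s_j)+w'^\top(z_i-z_j)=0\quad(i<j).$$
There are at most $4m^2$ of them. A *candidate* is the unique solution of some $n+1$ of these equations, when such a solution exists and has $w'\ne0$.

Fix a choice of $n+1$ equations. They involve a set $I$ of at most $2n+2$ columns of $Z$, which determine the candidate. Condition on $Z_I$ and then on $Z_{I^c}^\top w'$. Outside $I$, the entries of $y'=a's+Z^\top w'$ are now fixed and almost surely distinct. The matrix $\Pi_{w'}Z_{I^c}$ is still standard Gaussian on $w'^\perp$.

If $g$ is comonotone with $y'$, then $g_{I^c}$ lies in a fixed permutation of the cone of nondecreasing sequences. In dimension $N$, this cone has statistical dimension $\sum_{k\le N}1/k$ [21]. Its intersection with the unit ball therefore has Gaussian width at most $\sqrt{1+\log m}$.

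Chevet's inequality and Gaussian concentration [22] now give
$$\sup_g\|\Pi_{w'}Z_{I^c}g_{I^c}\|\lesssim\sqrt n+\sqrt{1+\log m}+t$$
with probability at least $1-e^{-t^2/2}$. The supremum is over unit vectors $g$ comonotone with $y'$. Also $\|Z_I\|\lesssim\sqrt n+t$, with unconditional probability at least $1-e^{-t^2/2}$.

Take $t$ to be a large multiple of $\zeta$, and apply a union bound over at most $(4m^2)^{n+1}$ choices. With probability at least $1-m^{-n}/2$, we have $\|\Pi_{w'}Zg\|\lesssim\zeta$ for every candidate and every unit $g$ comonotone with its $y'$.

*Reduction to a candidate.* Given an admissible pair, rescale so that $\|w\|=1$ and $g$ is comonotone with $as+Z^\top w$ for some $a>0$. Choose a cube of the grid $m^{-1}\mathbb Z^n$ that contains $w$ and lies in $[-1,1]^n$. Consider all $(a',w')$ such that $a'\ge0$, $w'$ lies in this cube, and $a's+Z^\top w'$ is comonotone with $g$.

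This is a nonempty polyhedron containing no line, so it has a vertex. At the vertex, $\|w'-w\|\le\sqrt n/m<1$, so the vertex is a candidate. Since $\|\Pi_w-\Pi_{w'}\|\le\sqrt n/m$,
$$\|\Pi_wZg\|\le\|\Pi_{w'}Zg\|+\|Z\|\sqrt n/m\lesssim\zeta.$$
This proves (13). ∎

*Proof of Lemma 9.* Put
$$\mathcal H=\begin{bmatrix}\omega I&A\\-A^\top&\omega I\end{bmatrix},\qquad\mathcal E=\begin{bmatrix}D&0\\0&q\end{bmatrix}.$$
The symmetric part of $\mathcal H$ is positive definite, so its compressions and Schur complements are invertible. The diagonal entries of the $2\times2$ matrix $\mathcal G=\mathcal E^\top\mathcal H^{-1}\mathcal E$ are $\omega$ times the denominator and the numerator of $r_\omega(A,q)$. Hence
$$r_\omega(A,q)=\frac{\mathcal G_{22}}{\mathcal G_{11}}=\frac{(\mathcal G^{-1})_{11}}{(\mathcal G^{-1})_{22}}.$$

The matrix $\mathcal G^{-1}$ is the Schur complement of $\mathcal H$ onto the range of $\mathcal E$. Replacing $A$ by $A+tDq^\top$ adds
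$$t\,\mathcal E\begin{bmatrix}0&1\\-1&0\end{bmatrix}\mathcal E^\top$$
to $\mathcal H$. This changes only the off-diagonal entries of that Schur complement, so the ratio is unchanged. ∎
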